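# How Much Latency Does Each Viewer Need? The Exact Latency–Exponent Region of Under-Loaded Finite-State Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which playback latencies and video interrupt rates an under-loaded wireless network can offer to $N$ constant-bitrate real-time streams, each with its own latency $\ell_n$ and its own target rate $e^{-E_n}$. The network may be any controlled Markov model with a finite, observed state that is irreducible under every stationary rule and can suffer a total outage. This covers links of unequal reliability, Markov fading, and interference constraints. We construct a set $\mathcal R$ of pairs $(\ell,E)$ by an $N$-step recursion and prove that it is a union of at most $N!$ polyhedral cones. Inside $\mathcal R$, a frame-based policy meets all targets up to a factor polynomial in $\max_nE_n$. Outside $\mathcal R$, no causal policy beats all targets by more than such a factor. For a fixed network, the latencies required by small targets are thereby determined to within $O(\log\log(1/\delta))$ packets, where $\delta$ is the smallest target. We derive closed forms in several cases. We also show that giving each reliability level its own share of the latency is optimal for equally reliable links, but can be strictly suboptimal for unequal ones.

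## 1 Introduction

One wireless network often carries real-time videos with very different requirements. A teleoperation feed needs fresh content and almost no interruptions, whereas a live broadcast tolerates more of both delay and loss. The quality of experience (QoE) of each client therefore has two parts, its *playback latency* and its *video interrupt rate*. An operator needs to know which combinations of these $2N$ numbers can be supported together.

Hsieh, Liu, and Hou [1] formulated this question as the *capacity region for QoE*. They solved it under a Brownian approximation, for one access point (AP), equally reliable links, and a total latency budget. In their region the interrupt rates matter only through their sum, and in the under-loaded regime they decay exponentially with the latency.

Exponentially small rates, however, are caused by rare channel events, which a Brownian approximation does not describe. Large-deviations scheduling theory does describe them, but its optimality results concern a single exponent. Unequal targets raise a further difficulty. The scheduler must decide when to sacrifice a tolerant client without knowing how long a bad period will last, and the buffers that it leaves behind must still protect the other clients.

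To the best of our knowledge, the region with individual latencies and individual exponents has not been characterized before, even for one AP with unequal links. We characterize it for every network that satisfies assumptions (A1)–(A3) of Section 3: irreducibility, under-load, and possible outage. The main contributions are:

- We define a region $\mathcal R$ from a single function of the channel statistics. For each ordering of the exponents, $\mathcal R$ is a polyhedral cone (Theorem 1).
- We prove a non-asymptotic converse for all causal policies (Theorem 2).
- We give a policy that matches the converse up to a factor polynomial in the largest exponent (Theorem 3). Hence $\mathcal R$ is the exact exponent region, and it gives the required latencies up to an additive term logarithmic in the largest exponent (Theorem 4).
- We evaluate $\mathcal R$ for equally reliable links with arbitrary targets, and for unequal or ON/OFF links with one premium client. For three links that are not all equally reliable, we prove that layered provisioning misses part of $\mathcal R$ (Section 7).

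Our constants depend on the network and are not uniform as the load approaches capacity. We make no claim about critical load or about complexity in $N$.

Section 2 reviews related research, and Section 3 gives the model. Section 4 constructs $\mathcal R$. Sections 5 and 6 prove necessity and sufficiency. Section 7 contains the explicit results, and Section 8 concludes. Three geometric lemmas are proved in the Appendix.

## 2 Related Work

**Real-time wireless scheduling.** Hou *et al.* [3] characterize the feasible delivery ratios of frame-based traffic. Hou and Singh [4] treat live video, and Deng *et al.* [5] treat general traffic patterns through a Markov decision process. These works take the deadlines as fixed data. The dependence on latency is studied in [1] and by Guo *et al.* [2], who allow Markov ON/OFF channels and individual latencies. Both rely on second-order approximations. Our bounds concern the original system.

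**Large-deviations scheduling.** Stolyar and Ramanan [6] prove that largest-weighted-delay-first maximizes the smallest weighted decay rate at a single server. Bertsimas *et al.* [7] and Ying *et al.* [8] compute overflow exponents of particular policies. Stolyar [9] and Venkataramanan and Lin [10] find optimal policies over fading channels for the overflow of the largest weighted queue or of a norm of the queues. Atar *et al.* [11] connect an escape-time criterion with a differential game. The optimality results in these works are for one scalar criterion. That corresponds to equal exponents here, in which case our recursion has a single step.

**Loss priorities.** Nested thresholds in a shared buffer are a classical way to offer several loss probabilities; see Kulkarni *et al.* [12]. Layered provisioning in Section 4.2 is the analogue of that idea for separate buffers.

**Techniques.** The function $\Lambda$ below comes from risk-sensitive control [13]. Each step of our recursion follows the pattern of Pontryagin's alternating sums [14] and Hopf's formula [15]. The polyhedrality of convex hulls of reverse convex sets goes back to Hillestad and Jacobsen [16]; we prove a covering version, which the policy also needs. Sums of exponentials built from piecewise affine functions are used by Dupuis and Wang [17] for importance sampling.

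## 3 Model and Problem Formulation

We write $[j]=\{1,\dots,j\}$ and $\Omega=\mathbb R_+^N$. The $\ell^1$ norm is $|z|$, the unit vectors are $e_n$, and $\mathbf 1$ is the all-ones vector. Inequalities and minima ($\wedge$) of vectors are coordinatewise.

### 3.1 Network and Channel Model

Time is slotted, and the network has a state $s(t)$ in a finite set. In slot $t$ the scheduler observes $s(t-1)$ and picks one of finitely many actions. A triple $(s(t),R(t),P(t))$ is then drawn from a distribution that depends only on that state and action. Here $R_n(t)$ is the number of packets that can be delivered, in order, to client $n$, and $P_n(t)$ is the number due for playback. Both are integers in $[0,M]$.

A *policy* chooses actions from the observed history, possibly at random. A *rule* $\alpha$ assigns one action to each state. We assume:

- **(A1) Irreducibility.** The state chain is irreducible under every rule. It may be periodic.
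- **(A2) Under-load.** Let $\mu_\alpha$ be the stationary mean of $R-P$ under $\alpha$. Some convex combination of the $\mu_\alpha$ has all coordinates positive.
- **(A3) Possible outage.** Under every rule there is a cycle of positive-probability transitions in which nothing is delivered and every client has a packet due.

### 3.2 The Model for Real-Time Video Streaming

We use the playback model of [1]. Client $n$ has one packet due every $1/\lambda_n$ slots, where $1/\lambda_n$ is an integer. The slot number modulo a common period is part of the state. With a playback latency of $\ell_n$ packets, at most $\ell_n$ unplayed packets exist, so any further deliveries are dummy packets. The client-side buffer $B_n(t)\in\{0,\dots,\ell_n\}$ and the number of interruptions $D_n(t)$ obey

$$
\begin{aligned}
B_n(t)&=\big(\min\{\ell_n,B_n(t-1)+R_n(t)\}-P_n(t)\big)^+,\\
D_n(t)&=D_n(t-1)+\big(P_n(t)-\min\{\ell_n,B_n(t-1)+R_n(t)\}\big)^+.
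\end{aligned}\tag{1}
$$

Let $Z(t)=\sum_{k\le t}(R(k)-P(k))$. In a slot without an interruption of client $n$, the increment of $B_n$ is at most that of $Z_n$. In a slot without a dummy packet for client $n$, it is at least that of $Z_n$.

Sections 4–6 also allow random $P(t)$. In that case $\ell_n-B_n$ is a queue with arrivals $P_n$ and buffer size $\ell_n$, and $D_n$ counts its overflows.

**Example 1 (Unreliable links).** One AP serves one client per slot, and a transmission to client $n$ succeeds with probability $p_n\in(0,1)$. The assumptions hold if $\sum_n\lambda_n/p_n<1$. The model of [1] has $p_n=p$.

**Example 2 (ON/OFF fading).** The set of ON links is an observed irreducible Markov chain that can remain in the all-OFF state. The AP delivers one packet to one ON client, and the bitrates satisfy (A2).

### 3.3 Problem Formulation

The video interrupt rate of client $n$ is $\delta_n=\limsup_{t\to\infty}\mathbb E[D_n(t)]/t$.

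**Definition 1 (Capacity region for QoE).** A pair $(\ell,E)\in\mathbb Z_+^N\times\Omega$ is *feasible* if some policy has $\delta_n\le e^{-E_n}$ for all $n$. The *capacity region for QoE* is the set of feasible pairs. A pair $(\ell,E)\in\Omega\times\Omega$ belongs to the *exponent region* if, with latencies $\lceil k\ell_n\rceil$, there are policies with $\delta_n\le e^{-kE_n+o(k)}$ for all $n$ as $k\to\infty$.

Throughout, $L=2+\max_nE_n$. The letters $c$ and $C$ denote positive constants that depend only on the network, including its bitrates, and never on $\ell$ or $E$.

## 4 Characterization of the Channel and the Buffer Reserves

### 4.1 Fundamental Network Properties

For a rule $\alpha$ and a weight vector $z$, define the matrix

$$
Q_{\alpha,z}(s,s')=\mathbb E\big[e^{-z\cdot(R(1)-P(1))}\mathbb 1\{s(1)=s'\}\mid s(0)=s,\ \text{action }\alpha(s)\big].
$$

Let $\Lambda_\alpha(z)$ be the logarithm of its Perron root, and put $\Lambda=\min_\alpha\Lambda_\alpha$. Define

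$$
\mathcal C_\alpha=\{z\in\Omega:\Lambda_\alpha(z)\le0\},\qquad
\mathcal C=\bigcup_\alpha\mathcal C_\alpha,\qquad
\mathcal T=\{z\in\Omega\setminus\{0\}:\Lambda(z)\ge0\}.
$$

We call the elements of $\mathcal T$ *threats*. As Section 5 shows, for a threat $z$ the quantity $z\cdot Z$ falls by $\Delta$ with probability at least of order $e^{-\Delta}$, whatever the scheduler does.

**Lemma 1.** *Each $\mathcal C_\alpha$ is closed and convex. Moreover:*

*(a) There are $\rho_0,\rho_1>0$ such that, for $z\in\Omega$, we have $\Lambda(z)<0$ if $0<|z|<\rho_0$, and $\Lambda(z)>0$ if $|z|\ge\rho_1$.*

*(b) For each $z\in\Omega\setminus\{0\}$ there is $c_z>0$ such that, for all $\alpha$ and $\eta\in[0,1/2]$,*

$$
\Lambda_\alpha(z)\le0\ \Rightarrow\ \Lambda_\alpha((1-\eta)z)\le-c_z\eta,\qquad
\Lambda_\alpha(z)\ge0\ \Rightarrow\ \Lambda_\alpha((1+\eta)z)\ge c_z\eta .
$$

*(c) For each $z$ there is a positive function $r$ such that $e^{-z\cdot Z(t)-t\Lambda(z)}r(s(t))$ is a submartingale under every policy.*

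*Proof.* By (A1) the Perron root is simple, so $\Lambda_\alpha$ is real analytic. It is convex by Kingman's theorem that log-convex entries give a log-convex Perron root [18]. Also $\Lambda_\alpha(0)=0$ and $\nabla\Lambda_\alpha(0)=-\mu_\alpha$.

(a) By (A2), $\max_\alpha z\cdot\mu_\alpha\ge c|z|$, so $\Lambda(z)\le-c|z|+C|z|^2$ near zero. The cycle in (A3) gives $\Lambda_\alpha(z)\ge c|z|-C$.

(b) The function $\theta\mapsto\Lambda_\alpha(\theta z)$ is analytic and convex, vanishes at $0$, and tends to infinity. It is therefore strictly convex or linear with positive slope. If it is nonpositive at $1$, it is negative at $1/2$. If it is nonnegative at $1$, its derivative there is positive. Convexity gives both bounds.

(c) Let $\alpha$ attain $\Lambda(z)$, and let $r$ be the right Perron vector of $Q_{\alpha,z}$. Suppose some action at some state $s$ had $\mathbb E[e^{-z\cdot(R-P)}r(s')]<e^{\Lambda(z)}r(s)$. Substituting it into $\alpha$ gives a rule $\beta$ with $Q_{\beta,z}r\le e^{\Lambda(z)}r$, strictly in one coordinate. Multiplying by the positive left Perron vector gives $\Lambda_\beta(z)<\Lambda(z)$, a contradiction. ∎

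Thus $\mathcal T$ is closed. Along each ray of $\Omega$, the function $\Lambda$ is first negative, then vanishes once, and then is positive.

### 4.2 The Reserve Sets

Label the clients so that $E_1\ge\dots\ge E_N$. Put $E_{N+1}=0$ and $\Delta_j=E_j-E_{j+1}$. Let $\Omega_j$ be the set of vectors in $\Omega$ supported on $[j]$, and let $\mathcal T_j=\mathcal T\cap\Omega_j$.

**Definition 2.** Let $\mathcal K_0$ be the box $[0,\ell]$. For $j=1,\dots,N$ and $\Delta\ge0$, define

$$
\begin{aligned}
h_{j-1}(z)&=\min\{z\cdot b:b\in\mathcal K_{j-1}\},\\
\mathcal K_j(\Delta)&=\{b\in[0,\ell]:\ z\cdot b\ge h_{j-1}(z)+\Delta\ \text{ for all }z\in\mathcal T_j\},\\
\mathcal K_j&=\mathcal K_j(\Delta_j),
\end{aligned}\tag{2}
$$

where $\min\emptyset=\infty$. The region $\mathcal R$ consists of all $(\ell,E)\in\Omega\times\Omega$ for which $\mathcal K_N\ne\emptyset$.

Informally, the buffers may leave the *reserve set* $\mathcal K_j$ only with probability of order $e^{-E_{j+1}}$. Since $\mathcal T_{j-1}\subset\mathcal T_j$, we have $\mathcal K_j(0)=\mathcal K_{j-1}$. Hence the reserve sets decrease with $j$, and ties among the exponents may be broken arbitrarily.

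We also use the sets

$$
\mathcal A_j=\{a\in\Omega:\ z\cdot a\ge1\text{ for all }z\in\mathcal T_j\}.
$$

We call $(\ell,E)$ *layered* if $\ell\ge\sum_j\Delta_ja^j$ for some $a^j\in\mathcal A_j$. In a layered pair, each reliability level has its own share of every client's latency.

Condition (2) involves infinitely many threats, and $\mathcal T$ generally has a curved boundary. The next lemma, proved in Appendix A.1, reduces (2) to finitely many inequalities.

**Lemma 2.** *If finitely many closed convex sets cover a polytope, then it is covered by finitely many polytopes, each contained in one of those sets.*

**Theorem 1.** *Fix an ordering of the clients.*

*(a) There are finite sets $\mathcal Y_j\subset\mathcal T_j$, independent of $\ell$, $E$, and $\Delta$, such that (2) is unchanged when $\mathcal T_j$ is replaced by $\mathcal Y_j$.*

*(b) The part of $\mathcal R$ with this ordering of the exponents is a convex polyhedral cone. It is preserved by increasing $\ell$.*

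*(c) Every layered pair belongs to $\mathcal R$.*

*Proof.* (a) Put $\mathcal Y_0=\emptyset$ and proceed by induction. Let $\Gamma$ be a cone generated by a subset of $\mathcal Y_{j-1}\cup\{\pm e_1,\dots,\pm e_N\}$. Define

$$
\Pi_\Gamma=\{z\in\Gamma\cap\Omega_j:|z|\le\rho_1\},\qquad H_\Gamma=\operatorname{conv}(\Pi_\Gamma\cap\mathcal T).
$$

The compact convex set $H_\Gamma$ and the sets $\mathcal C_\alpha$ cover the polytope $\Pi_\Gamma$. By Lemma 2, finitely many polytopes inside $H_\Gamma$ cover $\Pi_\Gamma\setminus\mathcal C$. They also cover its closure, which is $\Pi_\Gamma\cap\mathcal T$ by Lemma 1. Hence $H_\Gamma$ is their convex hull, and is a polytope or empty. Its vertices lie in $\mathcal T_j$. Let $\mathcal Y_j$ be the set of vertices of all the $H_\Gamma$.

Suppose that $b$ satisfies the inequalities in (2) for $\mathcal Y_j$, and let $z\in\mathcal T_j$. Let $b^*$ attain $h_{j-1}(z)$. By linear programming duality, $z$ lies in the cone $\Gamma$ generated by the normals of the constraints of $\mathcal K_{j-1}$ that are tight at $b^*$. On this cone, $h_{j-1}(y)=y\cdot b^*$. By Lemma 1(a), $z=\theta y$ with $\theta\ge1$ and $y\in H_\Gamma$. Every vertex $v$ of $H_\Gamma$ has $v\cdot(b-b^*)\ge\Delta$. Therefore $z\cdot(b-b^*)\ge\Delta$.

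(b) By (a), $b\in\mathcal K_j$ if and only if $0\le b\le\ell$ and, for each $z\in\mathcal Y_j$, there is $b^z\in\mathcal K_{j-1}$ with $z\cdot(b-b^z)\ge\Delta_j$. By induction, $\{(b,\ell,E):b\in\mathcal K_j\}$ is a projection of a polyhedral cone, and $\mathcal K_j$ grows with $\ell$. Projecting out $b$ for $j=N$ proves the claim.

(c) By induction, $\sum_{i\le j}\Delta_ia^i\in\mathcal K_j$. ∎

## 5 A Necessary Condition for Feasibility

The converse descends through the reserve sets. At each level it selects a threat according to the buffers that the scheduler has left.

**Theorem 2.** *Assume (A1)–(A3). If $\ell\in\mathbb Z_+^N$ and $(\ell,E)\notin\mathcal R$, then under every policy some client $n$ with $E_n>0$ has*

$$
\delta_n\ge cL^{-2}e^{-E_n}.
$$

*Proof.* Fix $z\in\bigcup_j\mathcal Y_j$ and $\Delta\in[0,L]$. Let $\tau$ be the first time at which $z\cdot Z(\tau)\le-\Delta$. Put $z'=(1+1/L)z$. There are finitely many choices of $z$, so Lemma 1(b) gives $\Lambda(z')\ge c/L$. Up to and including time $\tau$, we have $-z'\cdot Z(t)\le\Delta+C$.

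Apply Lemma 1(c) to $z'$ and stop at $\tau\wedge T$. Normalized Perron vectors are continuous in $z'$, so the ratios of the entries of $r$ are uniformly bounded. We obtain

$$
1\le Ce^{\Delta}\big(\mathbb P(\tau\le T)+e^{-cT/L}\big).
$$

Take $T=\lceil C'L^2\rceil$ with $C'$ large. Then, for some $c_0\in(0,1)$,

$$
\mathbb P(\tau\le T)\ge c_0e^{-\Delta}.\tag{3}
$$

This holds for every policy and initial state. It therefore also holds conditionally on the history at any stopping time.

**Claim.** If $B\notin\mathcal K_j$ at a stopping time, then the conditional expected increase of $\sum_{n\le j}e^{E_n}D_n$ over the next $jT$ slots is at least $c_0^je^{E_{j+1}}$.

The claim is vacuous for $j=0$. Assume it for $j-1$. If $B\notin\mathcal K_{j-1}$, the claim for $j$ follows at once. Otherwise, choose $z\in\mathcal Y_j$ with $z\cdot B<h_{j-1}(z)+\Delta_j$.

By (3), with probability at least $c_0e^{-\Delta_j}$, the process $z\cdot Z$ falls by $\Delta_j$ within $T$ slots. If a client in $[j]$ has been interrupted by then, the sum has increased by at least $e^{E_j}$. If not, $z\cdot B$ has also fallen by at least $\Delta_j$, so $B\notin\mathcal K_{j-1}$ and the induction hypothesis applies. The expected increase is thus at least $c_0e^{-\Delta_j}c_0^{j-1}e^{E_j}=c_0^je^{E_{j+1}}$. This proves the claim.

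Let $j$ be the last index with $E_j>0$. It exists because $(\ell,0)\in\mathcal R$. Then $\mathcal K_j=\mathcal K_N=\emptyset$, so the claim applies to every block of $jT$ slots. Hence $\sum_{n\le j}e^{E_n}\delta_n\ge c_0^N/(NT)$. ∎

## 6 A QoE-Optimal Scheduling Policy

We now show that the condition $(\ell,E)\in\mathcal R$ is also sufficient, up to a polynomial factor. The first step turns the reserve sets into the sublevel sets of one convex function.

**Lemma 3.** *There is a finite set $\mathcal Y^\circ\subset\Omega$, depending only on the network, with the following property. For every $(\ell,E)\in\mathcal R$ there is a continuous, convex, nonincreasing, piecewise affine function $U:\Omega\to\mathbb R_+$ such that:*

*(a) $U(\ell)=0$ and $U(b)=U(b\wedge\ell)$;*

*(b) $U(b)\ge E_n$ whenever $b_n=0$;*

*(c) at each interior point $b$ of $\Omega$, we have $-\partial U(b)=\operatorname{conv}J\subset\mathcal C$ for some $J\subset\mathcal Y^\circ$.*

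*In particular, $U$ is $C$-Lipschitz.*

The proof is in Appendix A.2. We would like to use $e^U$ as a Lyapunov function. The obstacle is that $\mathcal C$ need not be convex, so the affine pieces that meet at a kink may require different rules. Call a set of weight vectors *compatible* if it lies in a single $\mathcal C_\alpha$. The next lemma, proved in Appendix A.3, makes all nearly maximal pieces compatible.

**Lemma 4.** *There are a finite set $\mathcal Y\subset\mathcal C$ containing $0$ and a constant $C_0$, both depending only on the network, with the following property. For every $U$ as in Lemma 3 and every $w\ge1$, there are offsets $(d_z)_{z\in\mathcal Y}$ such that, for all $x\in\Omega$:*

*(a) $G(x):=\max_{z\in\mathcal Y}(d_z-z\cdot x)$ satisfies $|G(x)-U(x)|\le C_0w$;*

*(b) the set $I(x):=\{z\in\mathcal Y:d_z-z\cdot x\ge G(x)-w\}$ is compatible.*

### 6.1 Scheduling Policy

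Fix a reference state $s_0$. Let $z_{\min}>0$ be a lower bound on the positive entries of the vectors in $\mathcal Y$. Set

$$
m=\lceil C_1\log L\rceil,\qquad w=C_2m,\qquad \sigma=(2C_0+1)w/z_{\min}+Mm,
$$

where the constants $C_1$ and $C_2$ are chosen in the proof of Theorem 3.

> **Dominant Weights Policy (DW).**
> 1. Before transmission starts, fix the offsets of Lemma 4.
> 2. At the start of each frame, read the buffer vector $B$ and choose a rule $\alpha$ with $I(B+\sigma\mathbf 1)\subset\mathcal C_\alpha$.
> 3. Follow $\alpha$ until the end of the first slot that leads to $s_0$, or for $m$ slots if that comes sooner. Then start a new frame.

**Remark 1.** In each frame, DW evaluates $|\mathcal Y|$ affine functions. This number does not depend on the latencies or the targets. However, $\mathcal Y$ comes from a compactness argument, and we give no bound on its size.

### 6.2 Proof of QoE-Optimality

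**Theorem 3.** *Assume (A1)–(A3). If $\ell\in\mathbb Z_+^N$ and $(\ell,E)\in\mathcal R$, then DW achieves $\delta_n\le L^Ce^{-E_n}$ for every $n$.*

*Proof.* Put $\kappa=1-1/L\in[1/2,1)$. Normalize the right Perron vector $r$ of each $Q_{\alpha,\kappa z}$, $z\in\mathcal Y$, by $r(s_0)=1$. By compactness, all entries lie in $[1/A,A]$ for a constant $A\ge1$. Let $\psi(s_0)=1$ and $\psi(s)=A$ otherwise. Define

$$
V(B,s)=\psi(s)\sum_{z\in\mathcal Y}\exp\big(\kappa(d_z-z\cdot(B+\sigma\mathbf 1))\big).
$$

Consider a frame that starts at $(B,s)$, uses rule $\alpha$, and lasts $\tau\in[1,m]$ slots. Measure time and $Z$ from its start, and write $x=B+\sigma\mathbf 1$. We bound three kinds of terms at the end of the frame.

*Nonzero terms in $I(x)$.* Lemmas 3(a) and 4 give

$$
d_z-z\cdot x\ge U(x)-(C_0+1)w,\qquad d_z-z\cdot(x\wedge\ell)\le U(x)+C_0w.
$$

Subtracting yields $z_n(x_n-\ell_n)^+\le(2C_0+1)w$. By the choice of $\sigma$, every client with $z_n>0$ has $B_n\le\ell_n-Mm$. Such a client receives no dummy packet in the frame. Hence $z\cdot B(\tau)\ge z\cdot B+z\cdot Z(\tau)$.

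Since $z\in\mathcal C_\alpha$, Lemma 1(b) gives $\nu:=\Lambda_\alpha(\kappa z)\le-c/L$. Let $\tilde{\mathbb E}$ refer to the chain with transition probabilities $e^{-\nu}Q_{\alpha,\kappa z}(s,s')r(s')/r(s)$. This chain is irreducible, and its positive transition probabilities are uniformly bounded below. It therefore avoids $s_0$ for $m$ steps with probability at most $Ce^{-cm}$. The frame length depends only on the state path, and $r\le\psi$, so

$$
\mathbb E\big[e^{-\kappa z\cdot Z(\tau)}\psi(s(\tau))\big]
=r(s)\,\tilde{\mathbb E}\Big[e^{\tau\nu}\frac{\psi(s(\tau))}{r(s(\tau))}\Big]
\le\psi(s)\,e^{-c/L}\big(1+CA^2e^{-cm}\big).
$$

For large $C_1$, this is at most $(1-2c_1/L)\psi(s)$, where $c_1\in(0,1)$ is a constant.

*Terms outside $I(x)$.* Each starts below $e^{-w/2}V(B,s)$ and grows by a factor of at most $Ae^{Cm}$. For large $C_2$, their total at the end of the frame is at most $(c_1/L)V(B,s)$.

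*The zero term.* Since $d_0\le G(\ell)\le C_0w$, this term never exceeds $Ae^{C_0w}$.

Let $V_k$ be the value of $V$ at the start of frame $k$. The three bounds give

$$
\mathbb E[V_{k+1}]\le(1-c_1/L)\,\mathbb E[V_k]+Ae^{C_0w}.
$$

Hence $\limsup_k\mathbb E[V_k]\le L^C$.

Client $n$ can be interrupted in a frame only if $B_n\le Mm$ at its start. In that case $x_n\le Mm+\sigma$. Lemma 3(b), the Lipschitz bound, and Lemma 4(a) then give $G(x)\ge E_n-C\log L$. As $\kappa E_n\ge E_n-1$, this implies $V_k\ge L^{-C}e^{E_n}$.

A frame contains at most $Mm$ interruptions of client $n$, and the first $t$ slots lie within the first $t$ frames. Markov's inequality now gives $\delta_n\le L^Ce^{-E_n}$. ∎

Theorems 2 and 3 together characterize the capacity region for QoE.

**Theorem 4.** *Assume (A1)–(A3). The exponent region equals $\mathcal R$. Moreover, there is a constant $C_*$ such that, for all $\ell\in\mathbb Z_+^N$ and $E\in\Omega$, with $g=\lceil C_*\log L\rceil$,*

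$$
(\ell,E)\in\mathcal R\ \Rightarrow\ (\ell+g\mathbf 1,E)\text{ is feasible},\qquad
(\ell,E)\text{ is feasible}\ \Rightarrow\ (\ell+g\mathbf 1,E)\in\mathcal R.
$$

*Proof.* By Theorems 1(b) and 3, $\mathcal R$ lies in the exponent region. Conversely, let $(\ell,E)\notin\mathcal R$. Since $\mathcal R$ is a closed cone, there is $\varepsilon>0$ with $(\lceil k\ell\rceil,(1-\varepsilon)kE)\notin\mathcal R$ for all large $k$. Theorem 2 then excludes $(\ell,E)$ from the exponent region.

For the two implications, put $u=C'\log L$ with $C'$ large. By Lemma 1(a), $\mathbf 1/\rho_0\in\mathcal A_j$ for all $j$. Theorem 1(c) gives

$$
(u\mathbf 1/\rho_0,\,F)\in\mathcal R\quad\text{whenever }0\le F\le u\mathbf 1.\tag{4}
$$

By Theorem 1(b), points of $\mathcal R$ whose exponents have a common ordering can be added.

If $(\ell,E)\in\mathcal R$, add (4) with $F=u\mathbf 1$ and round the latencies up. Theorem 3 gives rates at most $(L+u)^Ce^{-u}e^{-E_n}\le e^{-E_n}$.

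If $(\ell,E)$ is feasible, then $(\ell,(E-u\mathbf 1)^+)\in\mathcal R$, since otherwise Theorem 2 would give $\delta_n\ge cL^{-2}e^ue^{-E_n}>e^{-E_n}$ for some $n$. Now add (4) with $F=E\wedge u\mathbf 1$. ∎

## 7 Explicit Results for a Single Access Point

### 7.1 One Threat for Each Set of Clients

In Example 1,

$$
\Lambda(z)=\lambda\cdot z-\max_n\varphi_n(z_n),\qquad\varphi_n(y)=-\log(1-p_n+p_ne^{-y}).
$$

The inverse function $\varphi_n^{-1}$ is strictly convex, has slope $1/p_n$ at zero, and blows up at a finite point. So for each nonempty $T\subset[N]$, the equation

$$
\sum_{n\in T}\lambda_n\varphi_n^{-1}(\theta)=\theta
$$

has a unique positive root $\theta_T$, which strictly decreases as $T$ grows. Let $z^T_n=\varphi_n^{-1}(\theta_T)$ for $n\in T$, and $z^T_n=0$ otherwise.

In Example 2, let $z^T$ be the unique positive multiple of the indicator vector $\mathbf 1_T$ at which $\Lambda$ vanishes.

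**Lemma 5.** *In both examples, for every $a\in\Omega$, the minimum of $a\cdot z$ over $\mathcal T_j$ is attained at some $z^T$ with $T\subset[j]$. In Example 1, if the minimum is positive, every minimizer has this form.*

*Proof.* The minimum exists because we may restrict to $|z|\le\rho_1$. If it is zero, some $z^{\{n\}}$ attains it.

In Example 1, let $z$ attain a positive minimum. Call $n$ *tight* if $\varphi_n(z_n)=\lambda\cdot z$. Suppose that some $i$ with $z_i>0$ is not tight. Set $v_n=1/\varphi_n'(z_n)$ for tight $n$, choose $v_i$ so that $\lambda\cdot v=1$, and set the other coordinates to zero. Strict concavity of the $\varphi_n$ gives $\Lambda(z\pm\varepsilon v)>0$ for small $\varepsilon>0$. One of these two points has objective value at most $a\cdot z$, and it remains a threat when scaled down slightly. This is a contradiction. So every index in the support $T$ of $z$ is tight, and $z=z^T$.

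In Example 2, serving the ON client with the largest $z_n$ minimizes every entry of $Q_{\alpha,z}$. Hence $\Lambda$ is convex on each cone in which the order of the coordinates is fixed. In such a cone, write a threat as $z=\sum_ix_iz^{T_i}$ with $x_i\ge0$ and nested sets $T_i\subset[j]$. Then $\Lambda(z/\sum_ix_i)\le0$, so $\sum_ix_i\ge1$ by Lemma 1. Therefore $a\cdot z\ge\min_ia\cdot z^{T_i}$. ∎

**Corollary 1 (One premium client).** *In Examples 1 and 2, let $N\ge2$ and $E_1\ge E_2=\dots=E_N$. Then $(\ell,E)\in\mathcal R$ if and only if*

$$
z^T\cdot\ell\ \ge\ E_2+\frac{z_1^T}{z_1^{\{1\}}}(E_1-E_2)\quad\text{for every nonempty }T\subset[N].
$$

*For $N=2$, this describes the whole region after relabeling.*

*Proof.* Here $\mathcal K_1=\dots=\mathcal K_{N-1}=\{b\in[0,\ell]:b_1\ge y\}$, with $y=(E_1-E_2)/z_1^{\{1\}}$. So $\mathcal K_N\ne\emptyset$ if and only if $\ell_1\ge y$ and $z\cdot(\ell-ye_1)\ge E_2$ for all threats $z$. Apply Lemma 5, noting that the inequality for $T=\{1\}$ implies $\ell_1\ge y$. ∎

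**Corollary 2 (Equally reliable links).** *In Example 1, let $p_n=p$ for all $n$. Let $\gamma_T>0$ solve $\gamma\sum_{n\in T}\lambda_n=-\log(1-p+pe^{-\gamma})$, and put $1/\gamma_\emptyset=0$. For $E_1\ge\dots\ge E_N$, we have $(\ell,E)\in\mathcal R$ if and only if*

$$
\sum_{n\in T}\ell_n\ \ge\ \sum_{j=1}^N\frac{E_j-E_{j+1}}{\gamma_{T\cap[j]}}\quad\text{for every }T\subset[N].\tag{5}
$$

*Every such pair is layered.*

*Proof.* Now $z^T=\gamma_T\mathbf 1_T$. By (2),

$$
h_j(\mathbf 1_{T\cap[j]})\ge h_{j-1}(\mathbf 1_{T\cap[j-1]})+\Delta_j/\gamma_{T\cap[j]}.
$$

Summing over $j$ shows that (5) is necessary.

For sufficiency, write $1/\gamma_T=F(\sum_{n\in T}\lambda_n)$, where $F$ is the inverse of the increasing concave function $x\mapsto x\varphi_1(1/x)$. Then $F$ is increasing and convex, with $F(0)=0$. So $f_j(T)=1/\gamma_{T\cap[j]}$ is nondecreasing and supermodular. By Lemma 5, $\mathcal A_j=\{a:\sum_{n\in T}a_n\ge f_j(T)\text{ for all }T\}$.

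Edmonds' greedy theorem [19] states that, over such a polyhedron, a nonnegative linear function is minimized by the vector of successive increments of $f_j$, taken in decreasing order of the coefficients. The minimum is thus linear in $f_j$. It follows that the polyhedron (5), which is defined by $\sum_j\Delta_jf_j$, equals $\sum_j\Delta_j\mathcal A_j+\Omega$. Theorem 1(c) completes the proof. ∎

**Remark 2.** For two clients, (5) requires $\ell_1+\ell_2\ge(E_1-E_2)/\gamma_{\{1\}}+E_2/\gamma_{\{1,2\}}$. This bound diverges as $E_1$ grows, although $e^{-E_1}+e^{-E_2}$ changes by at most a factor of two. The dependence on $\sum_n\delta_n$ alone, found in [1] under the Brownian approximation, therefore does not carry over to the original under-loaded system.

### 7.2 Layering Is Suboptimal for Unequal Links

Corollary 2 might suggest that $\mathcal R$ always consists of layered pairs. This fails as soon as two of three links differ.

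**Theorem 5.** *In Example 1, let $N=3$ and $p_1\ne p_2$. Then $\mathcal R$ contains a pair with $E_1=E_2>E_3$ that is not layered.*

*Proof.* Write $v=z^{\{1,2\}}$ and $y=z^{\{3\}}$. Define

$$
F(z)=D\big(\max\{z_1/v_1,\,z_2/v_2\}+z_3/y_3\big),
$$

with $D>0$ chosen so that the minimum of $F$ over $\mathcal T$ is $1$. Let $z^*$ attain this minimum.

We first show that $z^*$ is neither $v$ nor $y$. For $0<x<1$, the point $z=xv+(1-x)y$ has $F(z)=F(v)=F(y)$. It satisfies

$$
\lambda\cdot z=x\theta_{\{1,2\}}+(1-x)\theta_{\{3\}},\qquad
\varphi_1(z_1),\varphi_2(z_2)<\theta_{\{1,2\}},\qquad
\varphi_3(z_3)<\theta_{\{3\}}.
$$

Take $x$ near $1$ if $\theta_{\{3\}}\ge\theta_{\{1,2\}}$, and near $0$ otherwise. Then $\Lambda(z)>0$, so scaling $z$ down gives a threat with a smaller value of $F$.

Next we construct the pair. For $n=1,2$, we have $\lambda_nz_n^{\{n\}}=\theta_{\{n\}}>\theta_{\{1,2\}}=\lambda\cdot v$. Hence $a^\circ=(\lambda_1,\lambda_2,0)/\theta_{\{1,2\}}$ satisfies $v\cdot a^\circ=1$ and $z^{\{n\}}\cdot a^\circ>1$ for $n=1,2$. Set

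$$
E=(K+1,K+1,1),\qquad\ell=(K+D)a^\circ+(D/y_3)e_3.
$$

For large $K$, Lemma 5 shows that both points $\ell-(D/v_n)e_n-\ell_3e_3$, $n=1,2$, lie in $\mathcal K_2$. Thus $z\cdot\ell-h_2(z)\ge F(z)\ge1$ for all threats $z$, and $(\ell,E)\in\mathcal R$.

Suppose that $\ell\ge Ka'+a$ with $a'\in\mathcal A_2$ and $a\in\mathcal A_3$. Then $v\cdot a\le D$ and $a_3\le D/y_3$, so

$$
1\le a\cdot z^*\le F(z^*)=1.
$$

By Lemma 5, $z^*=z^T$ for some $T$. All coordinates of $a$ are positive, so equality also forces $z_1^*/v_1=z_2^*/v_2$. As $z^*\notin\{v,y\}$, this leaves only $T=\{1,2,3\}$.

Then $(z_1^*,z_2^*)$ and $(v_1,v_2)$ are distinct, proportional, nonzero points of the curve $p_1(1-e^{-z_1})=p_2(1-e^{-z_2})$. For $p_1\ne p_2$, this curve is the graph of a strictly convex or strictly concave function through the origin. A ray from the origin meets it in at most one other point, which is a contradiction. ∎

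The gain has a simple source. A layered design fixes in advance how the reserve is divided between clients 1 and 2. Recursion (2) lets that division depend on the threat. Since the layered pairs form a closed cone, the resulting saving in latency grows linearly when the exponents are scaled up.

## 8 Conclusion

For under-loaded finite-state networks satisfying (A1)–(A3), we have determined the exact trade-off between individual playback latencies and individual interruption exponents. The region is a finite union of polyhedral cones, and it describes the optimal interrupt rates up to a factor polynomial in the largest exponent. It remains open to bound the number of its facets, to obtain estimates that are uniform up to critical load, and to treat variable-bitrate streams with fixed deadlines.

## Appendix

### A.1 Proof of Lemma 2

Let $\Pi$ be the polytope. Call a subset of $\Pi$ *small* if it is covered by finitely many polytopes, each contained in one of the given sets. Subsets and finite unions of small sets are small. If $\Pi$ is not small, there is therefore an ultrafilter $\mathcal U$ on $\Pi$ that contains no small set. We derive a contradiction.

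Let $z_0=\lim_{\mathcal U}z$. Given orthonormal vectors $v_1,\dots,v_i$, let $q_i(z)$ be the component of $z-z_0$ orthogonal to them. If $\{q_i=0\}\in\mathcal U$, stop. Otherwise put $v_{i+1}=\lim_{\mathcal U}q_i/\|q_i\|_2$. The procedure stops after $k\ge0$ steps. On a set in $\mathcal U$ we then have

$$
z=z_0+\sum_{i=1}^ka_i(z)v_i,\qquad a_i(z)>0,
$$

and along $\mathcal U$,

$$
a_1\to0,\qquad a_{i+1}/a_i\to0.\tag{6}
$$

Let $f\ge0$ be one of the affine inequalities defining $\Pi$. By (6), the first nonzero entry of $(f(z_0),\nabla f\cdot v_1,\dots,\nabla f\cdot v_k)$, if there is one, is positive. So there is $\varepsilon_0>0$ such that, for all $\varepsilon_1,\dots,\varepsilon_k\in(0,\varepsilon_0)$, the points

$$
z_i=z_0+\eta_1v_1+\dots+\eta_iv_i,\qquad\eta_i=\varepsilon_1\cdots\varepsilon_i,
$$

lie in $\Pi$.

We claim that, for each $i$ and each choice of $\varepsilon_1,\dots,\varepsilon_i$, the remaining parameters can be chosen so that $z_i,\dots,z_k$ lie in one of the given sets. For $i=k$, this is the covering hypothesis. To pass from $i$ to $i-1$, apply the claim along a sequence $\varepsilon_i\to0$. One of the sets occurs infinitely often. It is closed, so it also contains $z_{i-1}$. Any term of this subsequence gives the required choice.

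Take $i=0$. By convexity, one of the given sets contains the simplex

$$
\operatorname{conv}\{z_0,\dots,z_k\}=\Big\{z_0+\sum_ia_iv_i:\ 1\ge\frac{a_1}{\eta_1}\ge\dots\ge\frac{a_k}{\eta_k}\ge0\Big\}.
$$

This simplex is small. By (6) it belongs to $\mathcal U$, a contradiction. ∎

### A.2 Proof of Lemma 3

Let $\mathcal Y^\circ$ consist of all vectors obtained from an element of some $\mathcal Y_j$, for some ordering of the clients, by setting any subset of its coordinates to zero.

For $u\in[E_{j+1},E_j]$, define $\mathcal L(u)=\mathcal K_j(E_j-u)$. The definitions agree at the endpoints because $\mathcal K_j(0)=\mathcal K_{j-1}$. As $u$ runs from $0$ to $E_1$, these sets increase from $\mathcal K_N\ne\emptyset$ to $[0,\ell]$. Each is closed upward within the box. Define

$$
U(b)=\min\{u\in[0,E_1]:b\wedge\ell\in\mathcal L(u)\}.
$$

Then $U$ is nonincreasing and satisfies (a).

**Convexity.** Fix $y\in\mathbb R^N$, and put

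$$
f(u)=\min_{b\in\mathcal L(u)}y\cdot b,\qquad f_j(u)=\min_{b\in\mathcal K_j(E_j-u)}y\cdot b.
$$

Since $\mathcal T_j\subset\mathcal T_i$ for $i>j$, iterating (2) gives $\mathcal L(u)\subset\mathcal K_j(E_j-u)$ for all $u\le E_j$. By Theorem 1(a), $f_j$ is the value of a parametric linear program. It is therefore finite, convex, and piecewise affine on $[0,E_j]$. On that interval $f\ge f_j$, with equality on $[E_{j+1},E_j]$. At a breakpoint $u=E_{j+1}\in(0,E_j)$, the one-sided derivatives thus satisfy

$$
f'(u-)\le f_j'(u-)\le f_j'(u+)=f'(u+).
$$

So $f$ is convex. The set $\{(b,u):b\in\mathcal L(u)\}$ is defined by the inequalities $y\cdot b\ge f(u)$ for all $y$, and is therefore convex. It is also a finite union of polytopes, so it is a polytope.

It follows that $U$ is continuous, convex, and piecewise affine on the box. Since it is nonincreasing, composition with the concave map $b\mapsto b\wedge\ell$ preserves these properties on $\Omega$.

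**Property (b).** Suppose $u=U(b)<E_n$, and choose $j$ with $E_{j+1}\le u<E_j$. Then $n\le j$, so $\rho_1e_n\in\mathcal T_j$. By (2), $\rho_1b_n\ge E_j-u>0$.

**Property (c).** If $E_{j+1}<U(b)\le E_j$, then

$$
U(b)=E_j-\min_{z\in\mathcal Y_j}\big(z\cdot(b\wedge\ell)-h_{j-1}(z)\big).
$$

So every full-dimensional affine piece of $U$ has its gradient in $-\mathcal Y^\circ$. At an interior point $b$ of $\Omega$, this gives $-\partial U(b)=\operatorname{conv}J$ for some $J\subset\mathcal Y^\circ$.

Let $z\in-\partial U(b)$ and $u=U(b)$. The subgradient inequality gives

$$
z\cdot b'\ge z\cdot b-(u'-u)\quad\text{whenever }b'\in\mathcal L(u').\tag{7}
$$

If $u=E_1$, taking $b'=0$ and $u'=u$ shows that $z=0\in\mathcal C$.

Otherwise, choose $j$ with $E_{j+1}\le u<E_j$. Let $b'$ be $b\wedge\ell$ with its coordinates beyond $j$ set to zero. Then $b'\in\mathcal L(u)$. All coordinates of $b$ are positive, so (7) forces $z\in\Omega_j$. Next, (7) with $u'=E_j$ gives

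$$
z\cdot b-h_{j-1}(z)\le E_j-u.
$$

If $\Lambda(z)>0$, then $\theta z\in\mathcal T_j$ for some $\theta\in(0,1)$. Since $b\wedge\ell\in\mathcal L(u)$, this implies $\theta(z\cdot b-h_{j-1}(z))\ge E_j-u>0$, a contradiction. Hence $z\in\mathcal C$. ∎

### A.3 Proof of Lemma 4

**The set $\mathcal Y$.** Consider the finitely many polytopes $\operatorname{conv}J$ with $J\subset\mathcal Y^\circ$ and $\operatorname{conv}J\subset\mathcal C$. By Lemma 2, each is covered by finitely many compatible polytopes. Choose a finite family $\mathcal F$ of affine functions such that each $\operatorname{conv}J$, and each covering polytope, is defined by inequalities $f\ge0$ with $f\in\mathcal F$. Put

$$
\Psi(z)=\sum_{f\in\mathcal F}|f(z)|.
$$

The *cell* of a point $\bar z$ is defined by requiring $f=0$, $f\ge0$, or $f\le0$, according as $f(\bar z)$ is zero, positive, or negative, for each $f\in\mathcal F$. There are finitely many cells, and $\Psi$ is affine on each. If $\bar z$ lies in one of the polytopes $\operatorname{conv}J$, its cell is a polytope inside $\operatorname{conv}J$. Let $\mathcal Y$ be the set of vertices of all such cells. Then $\mathcal Y^\circ\cap\mathcal C\subset\mathcal Y\subset\mathcal C$.

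For a nonempty set $I\subset\mathcal Y$ and offsets $d$, define

$$
m_I(d)=\min_{x\in\Omega}\ \max_{z\in I,\ z'\in\mathcal Y}\big[(d_{z'}-z'\cdot x)-(d_z-z\cdot x)\big]\ \ge0.
$$

This is a linear program. Its minimum is attained, and by duality $m_I$ is the maximum of finitely many linear forms in $d$. We have $m_I(d)=0$ exactly when all pieces in $I$ are maximal at one point of $\Omega$. Part (b) of the lemma holds if $m_I(d)>w$ for every incompatible $I$.

**Step 1: a positive margin.** For $z\in\Omega$, let $U^*(z)=\inf_{b\in\Omega}(U(b)+z\cdot b)$. At an interior point $b$, we have $U^*(z)-z\cdot b\le U(b)$, with equality exactly when $z\in-\partial U(b)$. Define

$$
d^\varepsilon_z=U^*(z)-z\cdot\mathbf 1-\varepsilon\Psi(z).
$$

By Lemma 3(c),

$$
\max_{z\in\mathcal Y}(d_z^0-z\cdot x)=U(x+\mathbf 1)\quad\text{for all }x\in\Omega.\tag{8}
$$

Let $I$ be incompatible. We claim that $m_I(d^\varepsilon)>0$ for all small $\varepsilon>0$. If $m_I(d^0)>0$, this follows by continuity. Otherwise $I\subset-\partial U(b)=\operatorname{conv}J$ for some $b\ge\mathbf 1$, and $U^*$ is affine on $\operatorname{conv}J$.

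Suppose that $m_I(d^\varepsilon)=0$ for some $\varepsilon>0$. Then, for some $x\in\Omega$, every point of $I$ maximizes

$$
\Phi(z)=U^*(z)-z\cdot(x+\mathbf 1)-\varepsilon\Psi(z)
$$

over $\mathcal Y$. Let $\bar z$ be the barycenter of $I$. The function $\Phi$ is affine on the cell of $\bar z$, whose vertices lie in $\mathcal Y$. So $\Phi(\bar z)$ is at most the average of $\Phi$ over $I$. Equivalently, $\Psi(\bar z)$ is at least the average of $\Psi$ over $I$.

Equality must then hold in Jensen's inequality for each $|f|$. Hence no $f\in\mathcal F$ takes both positive and negative values on $I$. In particular, $f(\bar z)\ge0$ implies $f\ge0$ on $I$. A compatible covering polytope that contains $\bar z$ therefore contains $I$. This contradiction proves the claim.

Fix $\varepsilon\in(0,1]$ for which the claim holds for all incompatible $I$. It may depend on $U$.

**Step 2: a margin of $w$.** For each incompatible $I$, select one of the linear forms of $m_I$ that is positive at $d^\varepsilon$. Only finitely many such selections are possible, and their list depends only on $\mathcal Y$. For each selection whose forms can be positive simultaneously, fix in advance a vector $d^\circ$ at which they are all at least $1$. These finitely many vectors have norm at most $C$.

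Put $d=d^\varepsilon+wd^\circ$, using the vector for our selection. Each selected form exceeds $w$ at $d$. Hence $m_I(d)>w$ for every incompatible $I$, which proves (b).

Finally, $|d_z-d_z^0|\le Cw$ for all $z\in\mathcal Y$. Together with (8) and the Lipschitz bound on $U$, this proves (a). ∎
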